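# Fractional Friends: Reflection, Latent Homophily, and Heterogeneous Peer Effects in Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** I show that one cross-section of one large sparse network identifies endogenous peer effects nonparametrically, with no covariates or instruments. Each person has her own unknown, possibly nonlinear response to the mean outcome and the treated share of her friends. Outcomes are simultaneous, and links may depend on every unobserved trait, including the response itself. I assume that links are dyadic with probabilities of exact order $1/n$, that responses are smooth contractions, and that intercepts have a positive continuous density on the real line. The data then identify the distribution of potential outcomes at every level of the friends' mean, among people with friends. They also identify the social multiplier. Treatment spillovers are identified under an overlap condition on the unobserved determinants of links, and can be unidentified without it. Under uniform smoothness bounds, a minimum distance estimator is consistent.

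## 1 Introduction

Friends behave alike, and a researcher who asks whether they influence one another faces three obstacles. Outcomes are simultaneous, so the behavior of a person's friends partly reflects her own. Friendships form on traits that the researcher does not see. People also differ in how they respond to their friends, in ways that may be related to whom they befriend.

Sánchez-Becerra (2022) studies heterogeneous responses, selection and dyadic network formation in one model. He shows that the number of treated friends is binomial given a person's degree and traits, and derives a three-dimensional network propensity score. Two problems remain. First, the traits, or a valid control for them, must be available. His Section 5.2 explains why the network seems unable to supply them: existing methods need many friends per person, and then exposure hardly varies given the traits. Second, responses to friends' *outcomes* enter only through a reduced form. For that exposure unconfoundedness generally fails even when the traits are observed.

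This paper solves both identification problems for sparse networks. I replace the random coefficients by a random function of the friends' mean outcome and treated share, and I leave all traits unobserved. The response functions, the treatments and the determinants of links may be dependent and infinite-dimensional. I maintain three restrictions. Links are conditionally independent, with probabilities between two constant multiples of $1/n$. Responses are smooth contractions in the friends' mean, with an integrable level. Intercepts have a bounded, positive, continuous conditional density.

Under these restrictions I obtain three findings. First, the distribution of the outcome that people with friends would choose at any given level of their friends' mean is identified (Theorem 1). Second, so is the equilibrium after any bounded, locally targeted shift of the intercepts, and hence the social multiplier (Theorem 2). Neither result needs a treatment or any other regressor. Third, treatment spillovers are identified if treatment is not a deterministic function of the unobserved link determinants (Theorem 3). Without that condition, even the sign of the average spillover can be unidentified (Theorem 4).

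The argument starts from an equilibrium version of the binomial law. Suppose that a person's list of friends is repeated $r$ times. Her exposure does not change, and neither does the feedback she receives. What changes is the likelihood that a given latent type has such friends, which is raised to the power $r$. The observed densities therefore form a moment sequence, which determines their values at fractional numbers of friends. A very small fraction of a very extreme friend moves the mean by a fixed amount and reveals nothing about the latent type. It acts as a randomized shift of exposure. A second argument removes the feedback from the responses to these shifts.

The formulas rely on extrapolation and on the tails of the outcome distribution. I prove that a consistent estimator exists under uniform smoothness bounds (Theorem 5), but I give no rate and no practical algorithm.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the identification results, and Section 5 develops the tools behind them. Section 6 treats estimation and Section 7 lists open questions. All proofs are in the Appendix.

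## 2 Related Literature

Manski (1993) posed the reflection problem. Bramoullé, Djebbari and Fortin (2009) solve it in a linear model with an exogenous network. Lee (2007) and Graham (2008) use variation in group size, and my use of variation in degree descends from theirs.

Shalizi and Thomas (2011) show that the causal graph alone does not separate influence from latent homophily. Later work adds structure of several kinds. Goldsmith-Pinkham and Imbens (2013) use a parametric network model. Johnsson and Moon (2021), Auerbach (2022) and McFowland and Shalizi (2023) learn about each person's latent traits from a growing number of links. Starck (2025) covers sparse networks in which friends become arbitrarily similar, under no interference. Jochmans (2023) builds instruments for a linear model, and Egami and Tchetgen Tchetgen (2024) use negative controls. Clark (2026) gives sensitivity bounds. In my setting expected degrees stay bounded, and no individual's traits are ever estimated.

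The closest work on heterogeneity is Masten (2018), who identifies distributions of random coefficients on endogenous variables in linear systems with instruments. Lemma 4 below carries his use of large-support shifters to nonlinear responses. Matzkin (2008) and Berry and Haile (2018) treat nonlinear systems with instruments and one scalar unobservable per equation. Tchuente (2026) identifies a nonlinear peer response from network instruments under a completeness condition. Trinh and Montoya-Blandón (2026) combine heterogeneous peer effects with endogenous links in a parametric finite mixture. I know of no earlier point identification result that allows simultaneity, nonparametric heterogeneous responses and nonparametric latent homophily together.

Several devices are borrowed. The sparse network model is that of Bollobás, Janson and Riordan (2007). Holding one vertex fixed, and continuing an integer number of copies to real values, are the ideas behind the cavity and replica methods (Mézard, Parisi and Virasoro, 1987). The use of extreme friends is a form of identification at infinity (Chamberlain, 1986). The invariant $\sigma$-algebra in the proof of Theorem 3 is modeled on Grebík and Rocha (2022).

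## 3 Model

There are $n$ individuals with i.i.d. types $\xi_i=(\alpha_i,\eta_i)\sim P$. The intercept $\alpha_i$ is real, and $\eta_i$ lies in an arbitrary standard Borel space. The treatment $D_i\in\{0,1\}$ is a function of $\eta_i$, and may be constant. The network $A$ is undirected, and $L_i$ is the degree of $i$. For a vector $u$, write $\bar u_i=(\mathsf Au)_i$ for its average over the friends of $i$, with value zero if $L_i=0$.

The potential outcome of $i$, when her friends have mean outcome $x\in\mathbb R$ and treated share $s\in\mathcal S=\mathbb Q\cap[0,1]$, is
$$Y_i(x,s)=\alpha_i+\mu(x,s,\eta_i).$$
The measurable function $\mu$ is unknown. Realized outcomes solve
$$Y_i=Y_i(\bar Y_i,\bar D_i),\qquad i=1,\dots,n.\tag{1}$$
The researcher sees $(A,D,Y)$ once.

A *policy* gives each individual a shift $z_i$, which is a fixed bounded function of the links and treatments within a fixed distance of $i$. The outcomes under the policy solve $Y^z_i=z_i+Y_i(\bar Y^z_i,\bar D_i)$. For $z\equiv c\neq0$, the ratio $\mathbb E[Y_i^z-Y_i]/c$ is the *social multiplier*.

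**Remark 1 (Random coefficients).** A leading case is
$$Y_i(x,s)=\alpha_i+\beta_iD_i+(\gamma_i+\delta_iD_i)s+\theta_ix.\tag{2}$$
With $\theta_i=0$ this is the running example of Sánchez-Becerra (2022). His group-level unobservable is constant within a network, so here it is absorbed into the unknown primitives.

**Remark 2 (What the model excludes).** Friends matter only through the two averages. Degree may be correlated with the response function, but it has no causal effect of its own. A friend's unobserved traits affect $i$ only through the link, the friend's treatment and the friend's outcome.

## 4 Identification under Latent Homophily

### 4.1 Sufficient Conditions

**Assumption (Stable Responses).** The function $\mu$ is continuously differentiable in $x$, with $|\mu_x|\le\kappa<1$. The envelope $e_i=\sup_{s\in\mathcal S}|Y_i(0,s)|$ has a finite mean.

**Assumption (Intercept Support).** Given $\eta_i=\eta$, the intercept has a density $\phi(\cdot\mid\eta)$ that is continuous and positive on $\mathbb R$, and bounded by a constant $\bar\phi$.

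**Assumption (Sparse Dyadic Network).** Given the types, links are independent and $\mathbb P(A_{ij}=1\mid\xi_1,\dots,\xi_n)=W(\xi_i,\xi_j)/n$. The unknown function $W$ is measurable, symmetric and continuous in $(\alpha_i,\alpha_j)$, with $0<\underline W\le W\le\overline W<\infty$.

I call these the *baseline assumptions*. The constants need not be known, and the ratio $\varrho=\overline W/\underline W$ can be arbitrarily large. There is no rank or completeness condition on $W$, and no smoothness in $\eta$. Let $\lambda(\xi)=\int W(\xi,\xi')\,dP(\xi')$ be the limiting expected degree.

A large network looks locally like the following random tree. The root, labeled $0$, has a type drawn from $P$. The types of the children of a vertex of type $\xi$ form a Poisson process with intensity $W(\xi,\cdot)\,dP$. Children are ordered at random. Outcomes on the tree are defined by iterating the responses, starting from zero.

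**Lemma 1 (Large-Network Limit).** *Under the baseline assumptions, the iteration converges almost surely for every policy. Let $\Pi^z$ be the law of the tree marked with $(D,Y^z)$. The empirical law of the finite network marked with $(D,Y^z)$, viewed from a uniformly chosen individual, converges in probability to $\Pi^z$ in the local weak topology.*

One network therefore reveals $\Pi=\Pi^0$. A quantity is *identified* if it has the same value in every model $(P,W,\mu)$ that satisfies the baseline assumptions and generates $\Pi$.

### 4.2 Endogenous Effects

Let $Z_j$ be the subtree rooted at $j$, marked with treatments only. Thus $Z_0$ records all links and treatments.

**Theorem 1 (Structural Distribution).** *Under the baseline assumptions, for every $x\in\mathbb R$ the joint distribution of $Y_0(x,\bar D_0)$ and $Z_0$, given $L_0>0$, is identified.*

The theorem gives average and quantile effects of moving the friends' mean between any two values. It also gives them within any subpopulation defined by treatments and network position.

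**Theorem 2 (Social Multiplier).** *Under the baseline assumptions, $\Pi^z$ is identified for every policy $z$. In particular, the social multiplier is identified.*

Theorem 2 does not follow from Theorem 1. The multiplier depends on whether responsive people befriend one another, and marginal distributions do not record that.

### 4.3 Treatment Spillovers

Theorem 1 holds the treated share at its realized value. To vary it, I use the usual overlap condition, applied to variables that need not be observed.

**Assumption (Latent Overlap).** The function $W(\xi_i,\xi_j)$ depends on the types only through $(C_i,C_j)$, for some measurable $C_i=C(\xi_i)$ with $0<\mathbb P(D_i=1\mid C_i)<1$ almost surely.

**Theorem 3 (Treatment Spillovers).** *Under the baseline assumptions and Latent Overlap, the distribution of $(D_0,Y_0(x,s))$ is identified for every $x\in\mathbb R$ and $s\in\mathcal S$.*

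People may select into treatment on their own gains. For that reason I make no claim about the effect of a person's own treatment.

**Corollary 1 (Random Coefficients).** *Maintain (2) and the baseline assumptions.*

*(i) The distribution of $\theta_0$ given $L_0>0$ is identified.*

*(ii) Under Latent Overlap, $\mathbb E[\gamma_0\mid D_0=0]$ and $\mathbb E[\gamma_0+\delta_0\mid D_0=1]$ are identified. If the coefficients also have a finite moment generating function near zero, the joint distribution of $(\alpha_0+\beta_0D_0,\ \gamma_0+\delta_0D_0,\ \theta_0)$ given $D_0$ is identified.*

**Theorem 4 (Failure without Overlap).** *There are three models that satisfy the baseline assumptions and generate the same $\Pi$, in which $\mathbb E[Y_0(x,1)-Y_0(x,0)]$ is respectively negative, zero and positive for all $x$.*

Under the baseline assumptions alone, then, the endogenous effect is identified and the contextual effect need not be. The difference is that outcomes are unbounded and treatments are not.

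## 5 The Equilibrium Friend Score

To *pin* a vertex is to replace its equation by a fixed outcome. Pin a vertex of type $\xi$ at $y$, and let $h_j(y)$ be the resulting outcome of its child $j$. For $w=(t,d)$, define the *equilibrium friend score* $g(w\mid y,\xi)$ as the intensity of children with $h_j(y)=t$ and $D_j=d$. Let $b(w\mid y,\xi)$ be the mean of $h_j'(y)$ among those children. The friend propensity score of Sánchez-Becerra (2022) corresponds to $\int g((t,1)\mid y,\xi)\,dt/\lambda(\xi)$.

A *configuration* consists of a finite rooted tree $I$, called the core, and of the following data for each $i\in I$: a treatment $d_i$, an outcome $y_i$, and a list $\mathbf w_i$ of the pairs $(t,d)$ of all children of $i$ outside the core. Treatments range over the support of $D_0$. The descendants of the listed children are left unspecified. A configuration determines each core vertex's degree $L_i$, number of children $q_i$, treated share $s_i$ and friends' mean $\bar y_i$. I require $L_i\ge1$.

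For a free vector $\mathbf x\in\mathbb R^I$, define
$$K(\mathbf y,\mathbf x;\mathbf w)=\int\Omega\,\det M\,\prod_{i\in I}dP(\eta_i),\tag{3}$$
where
$$\Omega=\prod_{i\in I}\Big[\mathbf 1\{D_i=d_i\}\,\phi(a_i\mid\eta_i)\,e^{-\lambda(\xi_i)}\prod_{w\in\mathbf w_i}g(w\mid y_i,\xi_i)\Big]\prod_{\text{edges }ij\text{ of }I}W(\xi_i,\xi_j).$$
Here $a_i=y_i-\mu(x_i,s_i,\eta_i)$ and $\xi_i=(a_i,\eta_i)$. With $\theta_i=\mu_x(x_i,s_i,\eta_i)$, the $I\times I$ matrix $M$ has entries
$$M_{ii}=L_i-\theta_i\sum_{w\in\mathbf w_i}b(w\mid y_i,\xi_i),\qquad M_{ij}=-\theta_iA_{ij}\quad(i\neq j).$$

An *exposure shift* $\Delta$ replaces $\bar Y_i$ by $\bar Y_i+\Delta_i$ in (1).

**Lemma 2 (Factorization).** *Suppose the baseline assumptions hold.*

*(i) The functions $g$ and $b$ have versions that are continuous in $(t,y,\alpha)$, with $g$ bounded and $|b|\le\kappa$. If $\xi$ and $\xi'$ have the same treatment, then $0<g(w\mid y,\xi)\le\varrho\,g(w\mid y,\xi')$.*

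*(ii) The function $K$ is continuous in its real arguments. Consider the event that the ordered tree has the shape and treatments of a configuration. Under an exposure shift supported on the core, the outcomes of the core and of the listed children have, on this event, the density*
$$K(\mathbf y,\bar{\mathbf y}+\Delta;\mathbf w)\Big/\prod_{i\in I}L_i\,q_i!\,.$$

The data correspond to $\Delta=0$, so they give $K$ only where $\mathbf x=\bar{\mathbf y}$. To see why this is informative, take a core with one vertex. Let its list consist of $r$ copies of a list $\mathbf v$ with length $L$ and mean outcome $x$. Then
$$J_r\equiv\frac{K(y,x;r\mathbf v)}{rL}=\int\Big[\prod_{w\in\mathbf v}g(w\mid y,\xi)\Big]^r\,\mathbf 1\{D=d\}\,\phi\,e^{-\lambda}\,(1-\theta\bar b)\,dP(\eta),\tag{4}$$
where $\bar b$ is the average of $b$ over $\mathbf v$. Only the bracket, which describes the selection of friends, changes with $r$.

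**Remark 3 (A testable restriction).** Since $1-\theta\bar b>0$, equation (4) implies $J_1J_3\ge J_2^2$. Equality holds when $W$ is constant.

The next lemma is the central step of the paper.

**Lemma 3 (Fractional Friends).** *Under the baseline assumptions, $K(\mathbf y,\mathbf x;\mathbf w)$ is identified for every configuration and every $\mathbf x\in\mathbb R^I$.*

Lemma 3 gives the results of experiments that shift exposures. In those experiments the friends still react, and their reactions are correlated with the root's response through homophily. The last lemma removes this feedback. It is deterministic, so it holds under any such correlation.

**Lemma 4 (Removing Reflection).** *Let $m$ and $h$ be continuously differentiable, with $|m'|,|h'|\le\kappa<1$. For $(\Delta,\Delta')\in\mathbb R^2$, let $(X,Y,U,H)$ solve*
$$Y=m(X),\qquad H=h(U),\qquad X=H+\Delta,\qquad U=Y+\Delta'.$$
*Let $\chi$ be a bounded probability density with compact support. For $y\in\mathbb R$ and $R\ge3$, put*
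$$N_R=\frac1{\log R}\iint\chi\Big(X-\frac HU(Y-y)\Big)\mathbf 1\{Y\le y,\ 1\le U\le R,\ |H|\le U\}\,\frac{d\Delta\,d\Delta'}U.$$
*Then $0\le N_R\le2/(1-\kappa)$ and*
$$\Big|N_R-\int\chi(v)\mathbf 1\{m(v)\le y\}\,dv\Big|\le\frac{2+|h(0)|}{(1-\kappa)\log R}.$$

## 6 Estimation

**Assumption (Uniform Regularity).** The baseline assumptions hold with known constants $\kappa,\bar\phi,\underline W,\overline W$. For a known $B$, $\mathbb E[e_i^2]\le B$, the functions $\phi$ and $W$ are $B$-Lipschitz in the intercepts, and $\mu_x$ is $B$-Lipschitz in $x$.

Let $\mathfrak M$ be the class of such models. Let $\widehat\Pi_n$ be the empirical law in Lemma 1 for $z=0$, and fix a metric for local weak convergence. Choose a sequence of models in $\mathfrak M$ whose laws are dense among the laws that $\mathfrak M$ generates. The estimator $\widehat{\mathcal M}_n$ is the first model in the sequence whose distance to $\widehat\Pi_n$ is within $1/n$ of the infimum.

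**Theorem 5 (Consistency).** *Under Uniform Regularity, the distributions in Theorems 1 and 2, computed under $\widehat{\mathcal M}_n$, converge weakly in probability to the true ones. The corresponding mean outcomes and the social multiplier converge in probability. If the true model also satisfies Latent Overlap, the same holds for the distributions in Theorem 3.*

## 7 Conclusion

The product structure behind the network propensity score survives simultaneity, up to an explicit determinant. In a sparse dyadic network with stable responses to peer averages and full-support intercepts, this structure identifies heterogeneous nonlinear peer effects and the social multiplier with no observed confounders.

Three questions remain open here. I do not know the optimal rate of estimation. The proof does not cover bounded or discrete outcomes. It also does not cover networks whose clustering persists in the limit.

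## Appendix: Proofs

Existence, uniqueness and smoothness of the equilibrium on the tree are collected in Lemma 5, in Section A.3.

### A.1 Main Proofs

**Proof of Lemma 2 (Factorization).** *Part (i).* A vertex of type $\xi$ has exactly $q$ children, with ordered types $\xi_1,\dots,\xi_q$, with density
$$e^{-\lambda(\xi)}\prod_{l\le q}W(\xi,\xi_l)\big/q!\tag{5}$$
with respect to $P^{\otimes q}$.

Let $j$ be a child of a vertex of type $\xi$. Let $\zeta$ collect $\eta_j$, the number $q$ of children of $j$, and their subtrees with all types. Let $Q$ be the measure under which $\eta_j$ has its marginal law, $q$ has mass $1/q!$, and the $q$ subtrees are independent copies of the limit tree. By (5), the pairs $(\alpha_j,\zeta)$ have intensity $W(\xi,(a,\eta_j))\,\omega(a,\zeta)\,da\,dQ$, where
$$\omega(a,\zeta)=\phi(a\mid\eta_j)\,e^{-\lambda(a,\eta_j)}\prod_{l\le q}W((a,\eta_j),\xi_l).$$
This function is positive, continuous in $a$, and at most $\bar\phi\,\overline W^q$, which is $Q$-integrable.

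Let $S(t)$ be the total outcome of the children of $j$ when $j$ is pinned at $t$. It depends on $\zeta$ and not on $\alpha_j$. By Lemma 5 it is continuously differentiable, with $|S'|\le\kappa q$. We have $h_j(y)=t$ exactly when $\alpha_j$ equals
$$a(t,y)=t-\mu\Big(\frac{y+S(t)}{q+1},\bar D_j,\eta_j\Big).$$
Its partial derivatives satisfy $1-\kappa^2q/(q+1)\le a_t\le2$ and $|a_y|\le\kappa/(q+1)\le\kappa a_t$. Also $h_j'=-a_y/a_t$. Changing variables from $a$ to $t$ gives
$$\begin{pmatrix}g\\gb\end{pmatrix}=\int\mathbf 1\{D_j=d\}\,W\big(\xi,(a(t,y),\eta_j)\big)\,\omega\big(a(t,y),\zeta\big)\begin{pmatrix}a_t\\-a_y\end{pmatrix}dQ(\zeta).\tag{6}$$
Positivity, boundedness and $|b|\le\kappa$ follow directly, and continuity follows by dominated convergence. Apart from the factor $W$, the integrand depends on $\xi$ only through its treatment, which enters $\bar D_j$. This gives the comparison.

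*Part (ii).* Continuity of $K$ follows from (i) and bounded convergence. Fix $\eta_i$ for the core vertices and $\zeta_j$ for the listed children. The outcomes $(y_i)$ and $(t_j)$ arise exactly when
$$\alpha_i=y_i-\mu(\bar y_i+\Delta_i,s_i,\eta_i),\qquad\alpha_j=a(t_j,y_{\text{parent}(j)}).$$
By Lemma 5, this continuously differentiable map from outcomes to intercepts is a bijection. The block of its Jacobian that belongs to the listed children is diagonal, with entries $a_t$. Taking the Schur complement, the determinant is
$$\Big(\prod_ja_t\Big)\det\widetilde M\Big/\prod_{i\in I}L_i,$$
where $\widetilde M$ is $M$ with each $b$ replaced by that child's ratio $-a_y/a_t$. The matrix $\widetilde M$ is strictly diagonally dominant with a positive diagonal, so its determinant is positive.

Apply (5) at each core vertex and change variables. Each ratio occurs in one entry of $\widetilde M$, so the determinant is affine in it. By (6), integrating over $\zeta_j$ produces a factor $g$ and replaces the ratio by $b$. Doing this for every $j$ gives the stated density. ∎

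**Proof of Lemma 3 (Fractional Friends).** A continuous density is determined at every point by its law. Hence $K$ is identified wherever $\mathbf x=\bar{\mathbf y}$. I release the coordinates of $\mathbf x$ one at a time.

Fix the core and a subset $F\subset I$. Suppose that $K$ is identified, for all lists, whenever $x_j=\bar y_j$ for all $j\notin F$. Take $i\notin F$ and a point with $x_j=\bar y_j$ for all $j\notin F\cup\{i\}$. Write $x_i=\bar y_i+\Delta$ and $L=L_i$. I show that $K$ is identified at this point.

*Step 1: a normalization.* Let $\mathbf v(t)$ be a list of $L$ friends who all have outcome $t$ and who have the same treatments as the friends of $i$. Put
$$\Lambda(t)=\prod_{w\in\mathbf v(t)}g(w\mid y_i,\xi_i).$$
Apply (4) with outcome $y_i$, treatment $d_i$ and list $\mathbf v(t)$. The ratio $c(t)=J_2/J_1$ is identified. It is a weighted average of the same product over types with treatment $d_i$. By Lemma 2(i), wherever $\Omega>0$,
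$$\varrho^{-L}\le\Lambda(t)/c(t)\le\varrho^L\qquad\text{for all }t.\tag{7}$$

*Step 2: adding friends.* Fix an integer $k\ge1$, and set
$$t_1=x_i+(k+1)\Delta,\qquad t_2=x_i-k\Delta,\qquad n_1=1+kr,\qquad n_2=1+(k+1)r.$$
For $r=0,1,2,\dots$, append $n_1$ copies of $\mathbf v(t_1)$ and $n_2$ copies of $\mathbf v(t_2)$ to $\mathbf w_i$. The treated share of $i$ is unchanged. The deviations of her friends' outcomes from $x_i$ sum to
$$L\Delta\,[-1+(k+1)n_1-kn_2]=0,$$
so their mean is now $x_i$. The friends of the other core vertices are unchanged. By the induction hypothesis, the value $K_r$ of (3) for the enlarged lists is identified.

The types $\xi_j$ and slopes $\theta_j$ in (3) do not depend on $r$, and the only entry of $M$ that changes is $M_{ii}$. Write $\Lambda_l=\Lambda(t_l)$, and let $\Omega$ and $M$ refer to the original lists. Then
$$K_r=\int\Omega\,\Lambda_1^{n_1}\Lambda_2^{n_2}\,(\det M+n_1V_1+n_2V_2)\prod_jdP(\eta_j).\tag{8}$$
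Here $V_l$ is the $(i,i)$ cofactor of $M$ times $L-\theta_i\sum_{w\in\mathbf v(t_l)}b(w\mid y_i,\xi_i)$. It is bounded uniformly in $k$.

*Step 3: fractional values.* Use (8) to define $K_r$ for all real $r$. By (7), $\Gamma=\Lambda_1^k\Lambda_2^{k+1}$ lies in a compact interval $\mathcal J\subset(0,\infty)$ wherever $\Omega>0$. The linear functional
$$\mathcal T(f)=\int\Omega\,\Lambda_1\Lambda_2\Big[(\det M+V_1+V_2)f(\Gamma)+\big(kV_1+(k+1)V_2\big)\Gamma f'(\Gamma)\Big]\prod_jdP(\eta_j)$$
is continuous on $C^1(\mathcal J)$, and it maps $f(u)=u^r$ to $K_r$.

Take two models with the same $\Pi$, and an interval $\mathcal J$ that serves both. Their functionals agree on polynomials by Step 2. Polynomials are dense in $C^1(\mathcal J)$, so the functionals coincide. Hence $K_r$ is identified for every real $r$.

*Step 4: the limit.* At $r=-1/(k+1)$ we have $n_1=1/(k+1)$ and $n_2=0$. Therefore
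$$\frac{K_{-1/(k+1)}}{c(t_1)^{1/(k+1)}}=\int\Omega\Big(\frac{\Lambda_1}{c(t_1)}\Big)^{\frac1{k+1}}\Big(\det M+\frac{V_1}{k+1}\Big)\prod_jdP(\eta_j)=K+O(1/k).\tag{9}$$
The last equality uses (7). Its constant depends only on the shape of the configuration and on $\kappa,\bar\phi,\underline W,\overline W$. The left side is identified for each $k$, so $K$ is identified. This completes the induction. ∎

**Proof of Lemma 4 (Removing Reflection).** The map $(x,u)\mapsto(\Delta,\Delta')=(x-h(u),\,u-m(x))$ is a bijection of $\mathbb R^2$, by the contraction property. Its Jacobian determinant is $1-m'(x)h'(u)>0$. Put $\sigma(u)=h(u)/u$ and
$$\psi_\sigma(x)=\chi\big(x-\sigma(m(x)-y)\big)\,\mathbf 1\{m(x)\le y,\ |\sigma|\le1\}.$$
Changing variables and substituting $h'=\sigma+u\sigma'$ gives
$$N_R\log R=\int_1^R\Big[\int\psi_{\sigma(u)}(x)\big(1-\sigma(u)m'(x)\big)dx\Big]\frac{du}u-\int_1^RG(\sigma(u))\,\sigma'(u)\,du,\tag{10}$$
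where $G(\sigma)=\int\psi_\sigma(x)m'(x)\,dx$.

For $|\sigma|\le1$, the map $x\mapsto v=x-\sigma(m(x)-y)$ is an increasing bijection with derivative $1-\sigma m'\ge1-\kappa$. Since $|m(v)-m(x)|\le\kappa|m(x)-y|$, the numbers $m(v)-y$ and $m(x)-y$ have the same sign. The bracket in (10) therefore equals
$$N=\int\chi(v)\mathbf 1\{m(v)\le y\}\,dv\in[0,1]$$
when $|\sigma(u)|\le1$, and zero otherwise. The condition $|\sigma(u)|\le1$ holds for all $u\ge|h(0)|/(1-\kappa)$. So the first term in (10) lies between $N\log R-|h(0)|/(1-\kappa)$ and $N\log R$.

The same substitution shows that $|G|\le\kappa/(1-\kappa)$, and $G$ vanishes outside $[-1,1]$. The last integral in (10) equals $\int_{\sigma(1)}^{\sigma(R)}G(\sigma)\,d\sigma$, so its absolute value is at most $2\kappa/(1-\kappa)$. Both claims follow. ∎

For the next two proofs, a *ball event* of order $\ell\ge1$ specifies the ordered tree and its treatments down to depth $\ell+1$, with $L_0>0$. It is the event of a configuration whose core consists of the vertices of depth at most $\ell$. By Lemmas 2 and 3, the law of the core outcomes on a ball event is identified under every exposure shift supported on the core.

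**Proof of Theorem 1 (Structural Distribution).** Fix a ball event $\mathcal E$. Let $m(x)=Y_0(x,\bar D_0)$, and let $h(u)$ be the mean outcome of the root's friends when the root is pinned at $u$. By Lemma 5, these random functions satisfy the conditions of Lemma 4.

Shift the exposure of the root by $\Delta$, and that of each friend $j$ by $\Delta'/L_j$. The friends then act as if the root's outcome were larger by $\Delta'$. So the root's outcome and her friends' mean are the variables $Y$ and $H$ of Lemma 4. The law of $(X,Y,U,H)$ on $\mathcal E$ is identified for every $(\Delta,\Delta')$. By Tonelli's theorem, $\mathbb E[\mathbf 1_{\mathcal E}N_R]$ is identified.

In the unshifted equilibrium $h(Y_0)=\bar Y_0$. Hence $|h(0)|\le|\bar Y_0|+|Y_0|$, which is integrable by Lemma 5. Letting $R\to\infty$ identifies
$$\int\chi(v)\,\mathbb P(\mathcal E,\ m(v)\le y)\,dv$$
for every $y$ and $\chi$. Shrink the support of $\chi$ to the point $x$. Because $m$ is Lipschitz, these distributions converge weakly to that of $m(x)$ on $\mathcal E$. Ball events generate the $\sigma$-algebra of $Z_0$ on $\{L_0>0\}$, which proves the theorem. ∎

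**Proof of Theorem 2 (Social Multiplier).** If $L_0=0$, then $Y_0^z=Y_0+z_0$. Otherwise, $Y^z-z$ is the equilibrium under the exposure shift $\Delta=\mathsf Az$.

Suppose the policy has radius $\ell_0$. On a ball event of order $\ell>\ell_0$, the shift $\Delta_i$ is a known constant at every depth up to $\ell-\ell_0$. Let $\Delta^\ell$ keep these shifts and set the others to zero. The law of the core outcomes under $\Delta^\ell$ is identified. The two equilibria differ by at most
$$\sum_{k\ge0}\kappa^{k+1}\mathsf A^k|\Delta-\Delta^\ell|,$$
which is $O(\kappa^\ell)$ at any fixed depth. Letting $\ell\to\infty$ identifies $\Pi^z$. The means exist by Lemma 5. ∎

**Proof of Theorem 3 (Treatment Spillovers).** Define the operator $(\mathsf Wv)(\xi)=\int W(\xi,\xi')v(\xi')\,dP(\xi')$. For an integrable function $f$ of $Z_0$, put
$$f^*(\xi)=\mathbb E[f(Z_0)\mid\xi_0=\xi],\qquad\nu_\xi(f)=(\mathsf Wf^*)(\xi).$$
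Given $\xi_0=\xi$, the subtrees $Z_j$ of the root's children form a Poisson process with intensity $\nu_\xi$. Let $\mathcal G$ be the $\sigma$-algebra on types generated by the functions $\xi\mapsto\nu_\xi(f)$ with $f$ bounded. Then $\mathcal G\subset\sigma(C)$, so $p_d=\mathbb P(D=d\mid\mathcal G)>0$ almost surely. Write $\mathbf 1_d=\mathbf 1\{D=d\}$.

*Step 1: approximation.* For bounded $f\ge0$, the product $\prod_j(1-f(Z_j))$ over the root's children is integrable, with conditional mean $e^{-\nu_\xi(f)}$. These exponentials span an algebra that contains the constants and generates $\mathcal G$. By the monotone class theorem, the algebra is dense in $L^1$ of any finite measure on $\mathcal G$.

Let $v$ be $\mathcal G$-measurable with $\mathbf 1_dv$ integrable. By the previous paragraph there are integrable functions $f_k$ of $Z_0$, vanishing unless $D_0=d$, with $f_k^*\to\mathbf 1_dv$ in $L^1(P)$. Since $W$ is bounded, $\nu_\xi(f_k)\to\mathsf W(\mathbf 1_dv)(\xi)$ uniformly. In particular, $\mathsf W(\mathbf 1_dv)$ is $\mathcal G$-measurable. Summing over $d$ shows that $\mathsf W$ preserves bounded $\mathcal G$-measurable functions.

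*Step 2: balancing weights.* Let $u=\mathbf 1_d/p_d-1$. It is integrable, and $\mathbb E[u\mid\mathcal G]=0$. By Step 1, $\mathsf Wu$ and $\mathsf W^2u$ are bounded and $\mathcal G$-measurable. Symmetry of $W$ gives
$$\mathbb E[(\mathsf Wu)^2]=\mathbb E[u\,\mathsf W^2u]=0.$$
Thus $\mathsf W(\mathbf 1_d/p_d)=\lambda$ almost surely. Step 1 with $v=1/p_d$ now gives functions $f_{d,k}$, vanishing unless the top vertex has treatment $d$, such that
$$\operatorname{ess\,sup}_\xi|\nu_\xi(f_{d,k})-\lambda(\xi)|\to0.\tag{11}$$

By the factorial moment formula for Poisson processes, $\mathbb E[(\nu_\xi(f)-\lambda(\xi))^q]$ is the expected sum of $\prod_{l\le q}(f(Z_{j_l})-1)$ over ordered $q$-tuples of distinct children. These moments are determined by $\Pi$, and they determine the essential supremum. So (11) holds, with the same functions, in every baseline model that generates $\Pi$.

*Step 3: reweighting.* Let $F$ be bounded and continuous, and let $d_1,\dots,d_L$ have mean $s$. By (5),
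$$L!\,\mathbb E\Big[\mathbf 1\{L_0=L\}\,F\big(D_0,Y_0(x,\bar D_0)\big)\prod_{j=1}^Lf_{d_j,k}(Z_j)\Big]=\mathbb E\Big[F\big(D_0,Y_0(x,s)\big)\,e^{-\lambda}\prod_{j=1}^L\nu_{\xi_0}(f_{d_j,k})\Big].\tag{12}$$
The left side is identified by Theorem 1. By (11), the right side converges to $\mathbb E[F(D_0,Y_0(x,s))\,e^{-\lambda}\lambda^L]$.

This holds for every positive multiple $L$ of the denominator of $s$. The corresponding powers $\lambda^L$ span a dense subspace of the continuous functions on any compact subinterval of $(0,\infty)$. Approximating $e^\lambda$ uniformly identifies $\mathbb E[F(D_0,Y_0(x,s))]$. ∎

**Proof of Corollary 1 (Random Coefficients).** Part (i) follows from Theorem 1, because $Y_0(x,\bar D_0)/x\to\theta_0$ as $x\to\infty$. For (ii), Theorem 3 identifies $\mathbb E[Y_0(x,s)^k\mid D_0]$ whenever the moments exist. This is a polynomial in $(x,s)$, whose coefficients give all joint moments of order $k$. The case $k=1$ gives the means. Under the additional condition, the moments determine the distribution. ∎

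**Proof of Theorem 4 (Failure without Overlap).** Let $\eta=(u,v,\varepsilon,D)$. Take $u,v,\varepsilon$ uniform on $[0,1]$, $D$ a fair coin and $\alpha$ standard normal, all independent. Let
$$W(\xi,\xi')=\exp(u+u'+vD'+v'D).$$
Then $\lambda$ is smooth in $(u,v)$, with $\partial_u\lambda=\lambda$. Take a smooth $\varphi\ge0$, not identically zero, with compact support in $(0,1)^2$. Set
$$\mu(x,s,\eta)=\mathbf 1\big\{\varepsilon\le\tfrac12+c\,e^{\lambda}(\varphi_v-s\varphi_u)\big\},$$
where $|c|$ is small enough that the threshold lies in $[0,1]$. The baseline assumptions hold.

Condition on the tree and its treatments down to depth $\ell+1$. The product of $W$ over the edges factorizes over vertices. By (5), the pairs $(u_i,v_i)$ at depth at most $\ell$ are independent, with densities proportional to $\exp(-\lambda+L_i(u+\bar D_iv))$. Integration by parts gives
$$\iint e^{L(u+sv)}(\varphi_v-s\varphi_u)\,du\,dv=0\qquad\text{for all }L\ge0\text{ and all }s.$$
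So the realized values of $\mu$ are conditionally independent fair coins, and $\Pi$ does not depend on $c$. However,
$$\mathbb E[Y_0(x,1)-Y_0(x,0)\mid D_0]=-c\iint e^\lambda\varphi_u\,du\,dv=c\iint\lambda e^\lambda\varphi\,du\,dv,$$
which has the sign of $c$. ∎

### A.2 Proof of Consistency

**Proof of Theorem 5 (Consistency).** By Lemma 1 and the triangle inequality, the law generated by $\widehat{\mathcal M}_n$ converges to $\Pi$ in probability. It therefore suffices to take a deterministic sequence of models in $\mathfrak M$ whose laws converge to $\Pi$, and to show that the targets converge along it.

*Observed densities.* By Lemma 5(iii), the functions $a,a_t,a_y$ in (6) are Lipschitz in $(t,y)$, uniformly over $\zeta$ and $\mathfrak M$. The function $\omega$ is Lipschitz in $a$, with a constant of order $(q+1)\overline W^q$, which is $Q$-integrable. So $g$ and $gb$ are uniformly bounded and uniformly Lipschitz in $(t,y,\alpha)$. The integrand of (3) is a polynomial in $\phi,e^{-\lambda},W,\theta_i,g$ and $gb$. Hence, for each shape, the functions $K$ are uniformly Lipschitz. Weak convergence of the laws then implies pointwise convergence of $K$ wherever $\mathbf x=\bar{\mathbf y}$.

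*Shifted densities.* Repeat the induction in the proof of Lemma 3 along the sequence. For fixed $k$, the numbers $c(t_1)$ and $c(t_2)$ converge to positive limits. By (7), one interval $\mathcal J$ eventually serves all the models, and the functionals $\mathcal T$ have uniformly bounded norms. They converge on polynomials, and hence on $C^1(\mathcal J)$. The error in (9) is uniform over $\mathfrak M$, so $K$ converges at every point.

The probability of each ball event also converges. By Scheffé's lemma, the outcome laws on that event converge in total variation under each exposure shift on the core. The truncation error in the proof of Theorem 2 is uniform, so $\Pi^z$ converges.

*Structural distributions.* Fix $\mathcal E,\chi,y$ and $R$. Where the integrand of $N_R$ is nonzero, $|H|\le U\le R$ and $|X|\le C+e_0+\kappa|X|$ for a constant $C$. So the integrand vanishes unless $(\Delta,\Delta')$ lies in a box whose side is a constant times $1+e_0$. Since $N_R$ is bounded and $\mathbb E[e_0^2]\le B$, restricting the integral to a large fixed box changes its expectation uniformly little. Within that box, bounded convergence applies. Thus $\mathbb E[\mathbf 1_{\mathcal E}N_R]$ converges.

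The expected error in Lemma 4 is $O(1/\log R)$ uniformly over $\mathfrak M$, by Lemma 5. The error from shrinking $\chi$ is uniform because $|m'|\le\kappa$. Hence the distributions in Theorem 1 converge.

*Treatment spillovers.* Fix $L$ and $\epsilon>0$. Approximate the functions in (11), in $L^1$ of the true model, by bounded functions $f_d$ of finitely many generations, still vanishing unless the top vertex has treatment $d$. We can arrange that $\mathbb E[(\nu_\xi(f_d)-\lambda)^{2L}]<\epsilon^{2L}$.

By the factorial moment formula, this moment is the mean of a local statistic. The statistic is uniformly integrable, because degrees are dominated by a Poisson variable with mean $\overline W$. So the same bound eventually holds along the sequence. By Hölder's inequality, the right side of (12) with these weights is within $O(\epsilon)$ of $\mathbb E[F\,e^{-\lambda}\lambda^L]$. The left side converges by the previous step. Letting $\epsilon\to0$, and approximating $e^\lambda$ on $[\underline W,\overline W]$, gives the claim.

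*Means.* Lemma 5(i), applied to $e^2$, and Jensen's inequality bound the second moments of all these outcomes uniformly over $\mathfrak M$. So the means converge as well. ∎

### A.3 Supporting Lemmas

I use one standard fact about the Erdős–Rényi graph with edge probability $\overline W/n$. The neighborhoods of fixed radius of two given vertices converge in total variation to those of two independent Poisson branching trees with mean offspring $\overline W$ (van der Hofstad, 2024, Chapter 2).

Our network arises from that graph by attaching i.i.d. types and keeping each edge with probability $W/\overline W$. Its neighborhoods, with their types, therefore converge in the same sense to independent copies of the limit tree. Consequently, sample averages of bounded measurable functions of such neighborhoods converge in $L^2$ to their expectations on the tree.

**Lemma 5 (Equilibrium on the Tree).** *Suppose the baseline assumptions hold. Fix $\kappa_1\in(\kappa,1)$, and for a vector $u$ on the tree put $\|u\|=\sum_{k\ge0}\kappa_1^k(\mathsf A^k|u|)_0$.*

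*(i) If $v_i=v(\xi_i)\ge0$, then $\mathbb E[(\mathsf A^kv)_0]\le(1+\overline W)\,\mathbb E[v_0]$ for all $k$. The same bound holds at any individual of the finite network.*

*(ii) Almost surely, system (1) has a unique solution of finite norm. It is the limit of the iteration from zero, and $|Y|\le\sum_k\kappa^k\mathsf A^ke$. Existence, uniqueness and convergence continue to hold after any bounded shifts, any change to finitely many intercepts, and any pinning of vertices at bounded values.*

*(iii) If a vertex is pinned at $t$, the outcomes of its descendants are continuously differentiable in $t$, with derivatives bounded by $\kappa$. If $\mu_x$ is $B$-Lipschitz, these derivatives are $B/(1-\kappa)$-Lipschitz.*

*Proof.* (i) The case $k=0$ is trivial. For $k\ge1$, in the finite network,
$$\sum_i(\mathsf A^kv)_i\le\sum_iL_i(\mathsf A^kv)_i=\sum_iL_iv_i,$$
and $\mathbb E[L_i\mid\xi_i]\le\overline W$. Exchangeability gives the bound. Local convergence and Fatou's lemma carry it to the tree.

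(ii) By (i), $\|e\|<\infty$ almost surely. The norm is a weighted $\ell^1$ norm with positive summable weights, and $\|\mathsf Au\|\le\|u\|/\kappa_1$. The response map is therefore a contraction of this Banach space, with modulus $\kappa/\kappa_1$. The listed modifications preserve that property. Successive iterates differ by at most $\kappa^k\mathsf A^ke$, which gives the bound on $|Y|$.

By uniqueness, an equilibrium restricted to the descendants of a vertex is the solution obtained by pinning that vertex at its equilibrium outcome. Conversely, finitely many such pinned solutions combine into a vector of finite norm. This justifies the reduction to finite systems in the proof of Lemma 2.

(iii) Pin $j$ at $t$ and at $t'$. Iterating shows that the outcome of each descendant changes by at most $\kappa|t-t'|$. The difference quotients $u_i$ are thus bounded. They solve $u_j=1$ and $u_i=\theta_i(t,t')(\mathsf Au)_i$ at the descendants, where $\theta_i(t,t')$ is the mean of $\mu_x$ between the two exposures of $i$.

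Each $\theta_i$ is continuous in $(t,t')$, including at $t=t'$, and is bounded by $\kappa$. The bounded solution is therefore a uniformly convergent Neumann series of continuous functions. It extends continuously to $t=t'$, which proves continuous differentiability. Finally, exposures are $1$-Lipschitz in $t$. The largest difference $\epsilon$ between derivatives at $t$ and at $t'$ therefore satisfies $\epsilon\le B|t-t'|+\kappa\epsilon$. ∎

**Proof of Lemma 1 (Large-Network Limit).** Convergence on the tree is Lemma 5(ii). In the finite network, the response map is a contraction in the maximum norm.

The $k$th iterate $Y^{(k)}$ is a measurable function of a neighborhood of fixed radius, with its types. So the claim holds with $Y^{(k)}$ in place of $Y^z$. By Lemma 5(i), $\mathbb E|Y_i^z-Y_i^{(k)}|=O(\kappa^k)$ uniformly in $n$. Let $\mathcal B_i$ be a ball of fixed radius around $i$. By symmetry,
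$$\mathbb E\sum_{j\in\mathcal B_i}\min\big(1,|Y_j^z-Y_j^{(k)}|\big)=\mathbb E\Big[|\mathcal B_i|\min\big(1,|Y_i^z-Y_i^{(k)}|\big)\Big].$$
The second moment of $|\mathcal B_i|$ is bounded in $n$, so this is $O(\kappa^{k/2})$ by the Cauchy–Schwarz inequality. Letting $n\to\infty$ and then $k\to\infty$ completes the proof. ∎
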